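\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\def\Pr{\qopname\relax n{\mathbf{Pr}}}
\def\Ex{\qopname\relax n{\mathbf{E}}}
\newcommand{\PoS}{\texttt{PoS}}
\newcommand{\PoA}{\texttt{PoA}}
\newcommand{\Pri}{\texttt{Pri}}
\newcommand{\FI}{\texttt{FI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathbf{K}}

\title{The Communication Threshold for the Power of Signaling \\
in Cost-Sharing Games with a Rare Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of anarchy bounds how much a signaling designer can improve on full
information. We ask how much private communication she needs to realize this
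improvement when the players settle on the \emph{worst} equilibrium of her
scheme. We study $n$-player fair cost-sharing games with arbitrary finite action
sets, whose price of anarchy is $n$ and whose price of stability is the harmonic
number $H_n$. The only uncertainty is that, with a small probability $\delta$,
the resources of a target solution (for instance, an optimal one) are cheaper by
a factor $\Gamma$.

For fixed $n$ and $\delta\to0$, we prove that there is a threshold at
$\delta^{-2}$ private signals per player. With $o(\delta^{-2})$ signals, and even
with unlimited public communication, there are games (depending on $\delta$) in
which every scheme has an equilibrium costing $n-o(1)$ times the target. With
$\omega(\delta^{-2})$ signals, a scheme that does not depend on the game brings
every equilibrium within a factor $H_n+2n/\Gamma+o(1)$ of the target. No number
of signals can guarantee a factor below $\max\{H_n,n/\Gamma\}-o(1)$. For deep
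discounts, the guarantee thus falls from the price of anarchy to the price of
stability at $2\log_2(1/\delta)\pm O(1)$ bits. The lower bound reads the dual of
the players' incentive constraints as a system of clocks, and uses an
anti-concentration bound that we prove for absorption times of Markov chains.
\end{abstract}

\section{Introduction}

A designer who knows more than the players of a game can improve their
equilibrium by choosing what to tell them. This use of information, known as
\emph{signaling}, has been studied extensively in congestion games
\cite{bhaskar,griesbach,zhou}. Nachbar and Xu \cite{nx} proposed to measure it by
the \emph{power of signaling} (\PoS), the ratio between the costs achievable by
two classes of schemes. They showed that this ratio is at most the price of
anarchy (\PoA) whenever both classes contain full information, and that the bound
is tight. They left open how much of the power remains when communication is
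limited.

This question is most delicate when the inefficiency comes from a bad choice
among many equilibria. Fair cost sharing is the standard example: the worst
equilibrium can cost $n$ times the optimum, although some equilibrium costs at
most $H_n\approx\ln n$ times the optimum \cite{anshelevich}. Private schemes are
usually evaluated, as in \cite{nx,zhou}, at the equilibrium in which the players
obey the sender. This assumes the selection problem away. We evaluate every
scheme at its worst equilibrium, as the \PoA{} does, and ask: \emph{can signals
remove the bad equilibria, and how many signals does it take?}

\vspace{3mm}
\noindent{\bf Signaling about a Rare Discount. }
We give the sender very little to work with. There is a target action profile
$x$. With probability $1-\delta$ all prices are normal. With probability $\delta$
the resources used by $x$ are cheaper by a factor $\Gamma$. No action needs to be
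dominant in either state. The sender observes the state, makes any public
announcement she likes, and sends each player one of $k$ private signals. The
case $k=1$ is public signaling.

\vspace{3mm}
\noindent{\bf The Threshold. }
Our main result (Theorem \ref{thm:main}) is that, for fixed $n$ and small
$\delta$, what the sender can guarantee across all such games is governed by
$k\delta^2$. If $k\delta^2$ is large, every equilibrium of an explicit scheme
costs at most about $H_n+2n/\Gamma$ times the normal cost of $x$. The scheme uses
no knowledge of the action sets, the prices, the target or the discount. Its
guarantee is optimal up to a factor $3$, and tends to the optimal value $H_n$ as
$\Gamma\to\infty$. If $k\delta^2$ is small, there is a finite game in which
\emph{every} scheme, even one tailored to that game, has an exact equilibrium
costing almost $n$ times the target, however deep the discount. For large
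$\Gamma$, the first $2\log_2(1/\delta)-O(1)$ private bits are almost worthless in
that game, and the next $O(1)$ bits deliver almost the whole \PoA{} (Corollary
\ref{cor:pos}). The upper bound covers network games. The hard games are general
set systems, and they depend on $k$.

The exponent $2$ has a simple source. A player can always act as if she had
received another signal, and multipliers on these incentive constraints define a
Markov chain on her signals. We show that bad equilibria can be excluded only if
the players' chains, run independently, stop at nearly the same time, with
relative error about $\delta$. A chain with $k$ states keeps time only up to
relative error about $1/\sqrt k$.

\vspace{3mm}
\noindent{\bf Relation to Earlier Work. }
That rare events can select equilibria through higher-order beliefs goes back to
\cite{rubinstein,kajii}. Ui \cite{ui} showed that a unique optimizer of the
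potential cannot be \emph{eliminated} by rare committed types. Information design
against the worst equilibrium was formulated in \cite{mathevet}. The closest
result is due to Morris, Oyama and Takahashi \cite{mot}, who solve this problem
for binary-action supermodular games with a dominance state, allowing countably
many signals; see also \cite{farhadi}. Non-atomic games with a strictly concave
potential, where each scheme has a unique equilibrium outcome, are treated in
\cite{koessler}. General cost-sharing games belong to neither class. For cost
sharing, Balcan, Blum and Mansour \cite{balcan} obtain logarithmic guarantees in
a dynamic model where a constant fraction of the players temporarily follow
advice. Our players move once and all best respond. Limited communication has
been studied for a single receiver \cite{dkq}, where no selection among the
equilibria of a game arises. To our knowledge, neither side of our threshold was
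known. We credit the technical ideas we borrow where we use them.

\section{Preliminaries}

\subsection{Fair Cost-Sharing Games}

There are $n\ge2$ players and a finite set of resources, where resource $e$ has
price $w_e\ge0$. Player $i$ chooses a set of resources $s_i$ from a collection
$S_i$. Let $n_e(s)$ be the number of users of $e$ in the profile $s$. The cost of
player $i$, the total cost and the potential \cite{rosenthal} are
\[
c_i(s)=\sum_{e\in s_i}\frac{w_e}{n_e(s)},\qquad
C(s)=\sum_{e:\,n_e(s)>0}w_e,\qquad
\Phi(s)=\sum_e w_eH_{n_e(s)},
\]
where $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. A unilateral deviation changes
$\Phi$ by exactly the change in the deviator's cost, and $C\le\Phi\le H_nC$.

\begin{definition}[Discount game]
Let $0<\delta<1$ and $1<\Gamma<\infty$. A $(\delta,\Gamma)$-discount game is a
fair cost-sharing game together with a target profile $x$ of positive cost and a
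state $\theta\in\{0,1\}$, where $\Pr(\theta=1)=\delta$. In state $0$ the prices
are $w_e$. In state $1$ the prices of the resources in $F=\bigcup_ix_i$ are
divided by $\Gamma$, and the other prices are unchanged.
\end{definition}

We write $c_i^\theta$, $C^\theta$ and $\Phi^\theta$ for the quantities in state
$\theta$.

\subsection{Signaling Schemes and Equilibrium Concepts}

A scheme $\varphi$ specifies, for each state, a joint distribution of a public
signal and of private signals $\sigma_1,\dots,\sigma_n$, all from finite sets.
The sender commits to $\varphi$ in advance. Player $i$ sees the public signal and
$\sigma_i$, and chooses a possibly random action. An \emph{equilibrium} is a
mixed Bayes--Nash equilibrium of this finite game. Let $C(\varphi)$ be the
largest expected total cost of an equilibrium. Each player can always play $x_i$
and pay at most $C^0(x)$, which gives the following.

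\begin{fact}\label{fact:n}
Every scheme satisfies $C(\varphi)\le n\,C^0(x)$.
\end{fact}

\section{The Power of Signaling with Limited Communication}

Let $\Pri_k$ be the class of schemes with at most $k$ private signals per player.
The public signal is unrestricted, so $\Pri_1$ is the class of public schemes and
contains full information (\FI). Write
$C(\Pri_k)=\inf_{\varphi\in\Pri_k}C(\varphi)$. Following \cite{nx}, for classes
$\texttt{A}\subseteq\texttt{B}$ we set
$\PoS(\texttt{B}:\texttt{A})=C(\texttt{A})/C(\texttt{B})$.

\begin{definition}[Guarantee of $k$ signals]
$R_k(n,\delta,\Gamma)$ is the supremum of $C(\Pri_k)/C^0(x)$ over all $n$-player
$(\delta,\Gamma)$-discount games.
\end{definition}

\begin{thm}\label{thm:main}
Fix $n\ge2$ and $\Gamma>1$. Let $\delta\to0$ and $k=k(\delta)$.
\begin{enumerate}
\item If $k\delta^2\to0$, then $R_k(n,\delta,\Gamma)\to n$.
\item If $k\delta^2\to\infty$, then
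$\max\{H_n,n/\Gamma\}-o(1)\le R_k(n,\delta,\Gamma)\le H_n+2n/\Gamma+o(1)$.
\end{enumerate}
\end{thm}

The second part is proved in Section \ref{sec:above}. The first follows from Fact
\ref{fact:n} and Theorem \ref{thm:below}. By \cite[Theorem 2]{nx}, no \PoS{}
ratio among the classes above exceeds $n$. The next result shows that almost all
of this power can be concentrated at the threshold.

\begin{corollary}\label{cor:pos}
For every $n\ge2$ and $\eps>0$ there are constants $0<\kappa<\kappa'$ and
$\Gamma$ with the following property. For every sufficiently small $\delta$, with
$k=\lfloor\kappa/\delta^2\rfloor$ and $k'=\lceil\kappa'/\delta^2\rceil$, some
$n$-player $(\delta,\Gamma)$-discount game has
\[
\PoS(\Pri_k:\FI)\le1+\eps
\qquad\text{and}\qquad
\PoS(\Pri_{k'}:\Pri_k)\ge(1-\eps)n .
\]
\end{corollary}

\section{Signaling above the Threshold}\label{sec:above}

This section proves the following guarantee and then shows that it is nearly
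tight.

\begin{thm}\label{thm:above}
Let $0<\eps\le1/4$ and $0<\delta\le\eps/H_n$. There is a scheme $\varphi$,
depending only on $n$, $\eps$ and $\delta$, with no public signal and
$O\big(n^5\ln^2(H_n/\eps)/(\eps\delta)^2\big)$ signals per player, such that for
every $\Gamma>1$ and every $n$-player $(\delta,\Gamma)$-discount game,
\[
C(\varphi)\le(1+8\eps)\,(H_n+2n/\Gamma)\,C^0(x).
\]
\end{thm}

\subsection{A Distribution of Counters}

The signals will be counters in $\{0,\dots,K\}$. Let $\KK=(K,\dots,K)$. For a
vector $t$ of counters, let $t^{+i}$ be $t$ with $t_i$ replaced by
$\min\{t_i+1,K\}$.

\begin{lemma}\label{lem:counter}
For $a\ge1$ and an integer $K\ge4a^2$, there is a distribution $\mu$ on
$\{0,\dots,K\}^n$ such that:
\begin{enumerate}
\item $\Pr_\mu(t_i=K)\le4a\sqrt{n/K}$ for every $i$;
\item if $f\ge0$ and $\Ex_\mu[f(t^{+i})-f(t)]\ge0$ for every $i$, then
$f(\KK)\ge(1-e^{-a})\Ex_\mu f$.
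\end{enumerate}
\end{lemma}

\begin{proof}
Let $N(u)=(N_1(u),\dots,N_n(u))$ consist of independent rate-one Poisson
processes, each stopped when it reaches $K$. Let $T_i$ be the time at which $N_i$
stops. Put $r=a/K\le1/4$ and $X_i=e^{rT_i}$. Define $\mu(\KK)=0$ and
\[
\mu(t)=\frac1Z\int_0^\infty re^{ru}\Pr(N(u)=t)\,du\qquad(t\ne\KK).
\]
The normalizing constant is $Z=\Ex\max_iX_i-1$.

Since $T_i$ is a sum of $K$ unit exponentials, $m=\Ex X_i=(1-r)^{-K}\ge e^a$ and
\[
\frac{\Ex X_i^2}{m^2}=\Big(1+\frac{r^2}{1-2r}\Big)^K\le e^{2a^2/K}
\le1+\frac{4a^2}{K}.
\]
Hence $\Ex\max_jX_j-m\le(\sum_j\operatorname{Var}X_j)^{1/2}\le2am\sqrt{n/K}$. The
first claim follows because $\Pr_\mu(t_i=K)=(\Ex\max_jX_j-m)/Z$ and
$Z\ge m-1\ge m/2$.

For the second claim let $\psi(u)=\Ex f(N(u))-f(\KK)$. Then
$\psi'(u)=\Ex\sum_i[f(N(u)^{+i})-f(N(u))]$. The event $N(u)=\KK$ contributes
nothing to $\psi$ or $\psi'$, and $e^{ru}\psi(u)\to0$ because $r<1$. Integration
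by parts gives
\[
0\le\frac Zr\sum_i\Ex_\mu[f(t^{+i})-f(t)]
=\int_0^\infty e^{ru}\psi'(u)\,du
=f(\KK)-f(\mathbf 0)-Z\big(\Ex_\mu f-f(\KK)\big).
\]
Thus $(Z+1)f(\KK)\ge Z\Ex_\mu f$, and $Z+1\ge e^a$.
\end{proof}

\subsection{Proof of the Upper Bound}

\noindent{\bf The Scheme. }
Let $a=\ln(H_n/\eps)$ and $K=\lceil16a^2n^5/(\eps\delta)^2\rceil$, so that
$\Pr_\mu(t_i=K)\le\eps\delta/n^2$. The sender draws $t\sim\mu$ independently of
the state. In state $0$ she sends $t_i$ to each player $i$. In state $1$ she does
the same, except that one uniformly chosen player is sent $K$ instead.

\vspace{2mm}
Scale the prices so that $C^0(x)=1$, and fix an equilibrium. Let $y$ be the
random profile played in state $0$. Let $z$ be an independent profile in which
each player uses her mixed action for signal $K$. In state $1$, when player $i$
is chosen, the profile played is distributed as $(z_i,y_{-i})$.

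\vspace{2mm}
\noindent{\bf Imitating the Next Signal. }
For every $t\in\{0,\dots,K\}^n$, let $f(t)$ be the expected potential
$\Phi^\theta$ of the profile played when the sender uses the counters $t$.
Suppose that player $i$ answers each signal $j<K$ as she would have answered
$j+1$. This changes her expected cost by $\Ex_\mu[f(t^{+i})-f(t)]$, which must be
non-negative. (Shifting strategies along the signal line is a device used for
supermodular games in \cite{fmp}.) We have $f(\KK)\le\Ex\Phi^0(z)$ and
$\Ex_\mu f\ge(1-\delta)\Ex\Phi^0(y)$. So Lemma \ref{lem:counter} and
$\Phi\le H_nC$ give
\begin{equation}\label{eq:pot}
\Ex\Phi^0(z)\ge(1-\delta-e^{-a})\Ex\Phi^0(y)\ge\Ex\Phi^0(y)-2\eps\Ex C^0(y).
\end{equation}

\noindent{\bf The Top Signal. }
Player $i$ is chosen in state $1$ with probability $\delta/n$, and then $x_i$
would cost her at most $1/\Gamma$. The other events in which she receives $K$
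have probability at most $\eps\delta/n^2$, and there $x_i$ would cost her at most
$1$. Costs are non-negative and she does not gain by answering $K$ with $x_i$, so
$\Ex c_i^1(z_i,y_{-i})\le1/\Gamma+\eps/n$. Therefore
\begin{equation}\label{eq:top}
D:=\sum_i\Ex c^1_i(z_i,y_{-i})\le n/\Gamma+\eps .
\end{equation}

\noindent{\bf Combining the Two Inequalities. }
For all integers $p,p'\ge0$,
\[
H_{p'}\le H_p-\mathbf 1[p>0]+\frac{2p'}{p+1}.
\]
This is clear for $p=0$. For $p\ge1$ it follows from $H_{p'}\le H_p+(p'-p)/p$ and
$1/p\le2/(p+1)$. Apply it to each $e\notin F$ with $p=n_e(y)$ and $p'=n_e(z)$,
and note that $c_i^1(z_i,y_{-i})\ge\sum_{e\in z_i\setminus F}w_e/(n_e(y)+1)$. For
$e\in F$ use $H_{p'}\le H_p-\mathbf 1[p>0]+H_n$. Summing with weights $w_e$ and
taking expectations, we get
\[
\Ex\Phi^0(z)\le\Ex\Phi^0(y)-\Ex C^0(y)+H_n+2D .
\]
Together with \eqref{eq:pot} and \eqref{eq:top}, this gives
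$(1-2\eps)\Ex C^0(y)\le\rho+2\eps$, where $\rho=H_n+2n/\Gamma\ge3/2$.

Finally, $C^1(z_i,y_{-i})\le C^0(y)+c_i^1(z_i,y_{-i})$, because player $i$ pays
in full for the resources that only she uses. So the equilibrium costs at most
\begin{equation}\label{eq:total}
\Ex C^0(y)+\frac\delta nD\le(1+4\eps)(\rho+2\eps)+2\eps\le(1+8\eps)\rho .
\end{equation}
This proves Theorem \ref{thm:above}.\qed

\subsection{Tightness of the Guarantee for Any Number of Signals}

For the term $n/\Gamma$, let every player choose between a resource of price $1$,
which is the target, and a resource of price $n/\Gamma$. Having everyone use the
latter is an equilibrium in both states, and hence under every scheme.

For the term $H_n$ we use the example of \cite{anshelevich} and the argument of
\cite{ui}. Player $i$ chooses between a private resource of price $1/i$ and a
shared resource of price $1+\sqrt\delta$, which is the target. The all-private
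profile has potential $H_n$ in both states. Every other profile has
$\Phi^0\ge H_n+\sqrt\delta$. Under any scheme, a strategy profile that minimizes
the expected potential is an equilibrium. Let $p$ be the probability that
$\theta=0$ and this equilibrium uses the shared resource. Then
$(1-\delta)H_n+p\sqrt\delta\le H_n$, so $p\le\sqrt\delta H_n$. The equilibrium
therefore costs at least $(1-\delta-\sqrt\delta H_n)H_n$. This completes the
second part of Theorem \ref{thm:main}.

\section{Signaling below the Threshold}\label{sec:below}

We now show that the $\delta^{-2}$ signals of Theorem \ref{thm:above} are needed
to guarantee any fixed improvement over Fact \ref{fact:n}.

\begin{thm}\label{thm:below}
For every $n\ge2$ and $0<\eps<1$ there is $\kappa>0$ such that the following
holds. If $k\delta^2\le\kappa$, then for every $\Gamma>1$ there is an $n$-player
$(\delta,\Gamma)$-discount game with $C(\Pri_k)\ge(1-\eps)\,n\,C^0(x)$.
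\end{thm}

The proof has three steps. We first construct bad play for one given scheme. We
then make its incentives strict, so that it survives small changes of the scheme.
Finally, compactness lets us put finitely many such constructions into one game.
The number of signals matters through the following lemma, which is proved in
Appendix \ref{app:clock}.

\begin{lemma}\label{lem:clock}
For every $q\in(0,1)$ there is $\Lambda(q)\ge1$ with the following property. Let
$T$ be the absorption time of a continuous-time Markov chain that has at most $k$
non-absorbing states, starts among them, and is absorbed almost surely. Then
$\Pr(t\le T\le t+h)\le q$ whenever $h>0$ and $t\ge\Lambda(q)\sqrt k\,h$.
\end{lemma}

\begin{remark}
Aldous and Shepp \cite{aldous} proved that $\operatorname{Var}T\ge(\Ex T)^2/k$.
This identifies the scale $1/\sqrt k$, but a variance bound allows most of the
mass to lie in a much shorter interval. Point probabilities of hitting times in
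discrete time are bounded in \cite{norris}.
\end{remark}

Throughout this section we use the constants
\[
\eta=\frac\eps6,\quad \gamma=\frac\eta n,\quad q=\frac\eta{n^2},\quad
\Lambda=\Lambda(q),\quad
\kappa_0=\frac{\gamma\eta}{8\Lambda H_n\ln(1/q)},\quad
\delta_0=\frac{\kappa_0}{\sqrt k},\quad \kappa=(\eta\kappa_0)^2 .
\]
A \emph{structure} is a joint distribution $P$ of a state $\theta$ and a signal
profile $\sigma\in\Sigma=\Sigma_1\times\dots\times\Sigma_n$, where
$|\Sigma_i|\le k$ and $P(\theta=1)\le\delta_0$. Note that $\delta_0\le\eta/n$.

\subsection{Bad Play for One Structure}

\noindent{\bf The Elementary Game. }
This game has \emph{unit resources} of price $1$: shared ones labelled
$0,1,\dots,nk$, and one private resource for each player. Each player also has a
private \emph{toll} resource of price $\gamma$. In state $1$, resource $0$ and
the tolls are discounted by $\Gamma$. An action consists of one unit resource,
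with or without the player's toll, except that resource $0$ always comes with the
toll. We write $*$ for resource $0$ with the toll, and $\bot$ for the private
resource without the toll.

\vspace{2mm}
Fix a structure $P$. A \emph{pattern} $s$ assigns an action $s_i(\sigma_i)$ of
the elementary game to every signal of every player. We give each player two
dummy signals $*$ and $\bot$, which are never sent, and set $s_i(*)=*$ and
$s_i(\bot)=\bot$. For $\sigma_i\in\Sigma_i$ and any other signal $\sigma_i'$,
real or dummy, the loss from imitating $\sigma_i'$ is
\[
\Delta_i(\sigma_i,\sigma_i';s)=\sum_{\theta,\sigma_{-i}}P(\theta,\sigma)
\Big[\Phi^\theta\big(s(\sigma_i',\sigma_{-i})\big)
-\Phi^\theta\big(s(\sigma)\big)\Big].
\]
A distribution $\pi$ over patterns is \emph{imitation-proof} if all these losses
have non-negative expectation under $\pi$. Let $V(s)$ be the expected number of
unit resources in use, conditional on $\theta=0$.

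\begin{lemma}\label{lem:core}
Every structure has an imitation-proof $\pi$ with $\Ex_\pi V\ge n-4\eta$.
\end{lemma}

\begin{proof}
There are finitely many patterns. By linear programming duality, it suffices to
find, for all multipliers $L_i(\sigma_i,\sigma_i')\ge0$, a random pattern $s$
with
\begin{equation}\label{eq:dual}
\Ex V(s)+\sum_{i,\sigma_i,\sigma_i'}
L_i(\sigma_i,\sigma_i')\Ex\Delta_i(\sigma_i,\sigma_i';s)\ \ge\ n-4\eta .
\end{equation}
By continuity we may assume that all multipliers are positive. In the spirit of
\cite{hart,myerson}, we read $L_i$ as the jump rates of a Markov chain on the
signals of player $i$, with the two dummy signals absorbing.

\vspace{2mm}
\noindent\emph{The random pattern.}
Start an independent chain from every signal of every player. The \emph{time} of
a signal is the absorption time of its chain if the chain ends at $*$, and
$\infty$ if it ends at $\bot$. In particular, the dummy signals have times $0$
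and $\infty$. We will choose rates $0\le\alpha\le\omega$ below. An independent
Poisson process of rate $\omega$ cuts $[0,\infty)$ into intervals. Its points are
marked independently, so that the marked points have rate $\alpha$.

A signal with time $\infty$ plays $\bot$. A signal with finite time $T$ takes the
shared resource associated with the interval containing $T$. The first interval
is associated with resource $0$, and the other occupied intervals with distinct
labels in $\{1,\dots,nk\}$. The signal pays the toll if and only if $[0,T]$
contains no marked point. Users of resource $0$ thus pay the toll, as required.

\vspace{2mm}
\noindent\emph{The imitation term.}
Consider a signal profile $\sigma$, possibly containing dummies. Let
$T=(T_1,\dots,T_n)$ be its times, which are independent, and let
$T_{(1)}\le\dots\le T_{(n)}$ be their sorted values. Given $T$, the expected
value of $\Phi^\theta(s(\sigma))$ is
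\[
g^\theta(T)=G(T)-(1-d_\theta)\sum_{j=1}^n\frac{e^{-\omega T_{(j)}}}{j}
+d_\theta\,\gamma\sum_{i=1}^ne^{-\alpha T_i},
\]
where $d_0=1$, $d_1=1/\Gamma$, and terms with infinite time are zero. Here $G(T)$
is the expected potential of the unit resources at undiscounted prices. The
Poisson process is stationary, so $G$ is unchanged when all finite times are
shifted by the same amount. Also, $g^\theta$ is Lipschitz in the finite
coordinates, because moving one time by $u$ changes its interval with probability
at most $\omega u$.

Put $W^\theta(\sigma)=\Ex g^\theta(T)$. The sum in \eqref{eq:dual} equals
$\sum_{\theta,\sigma}P(\theta,\sigma)\,(LW^\theta)(\sigma)$, where $L$ is the
generator of the $n$ chains run independently and simultaneously. After running
them for a duration $u$, each time $T_i$ has become $(T_i-u)_+$. So the Markov
property gives
\[
(LW^\theta)(\sigma)=\lim_{u\downarrow0}\frac1u
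\Ex\big[g^\theta((T-u)_+)-g^\theta(T)\big].
\]
For $\sigma\in\Sigma$ all times are positive. By dominated convergence we may
differentiate inside the expectation, and $G$ contributes nothing. Hence
$(LW^0)(\sigma)=\gamma\alpha\sum_i\Ex e^{-\alpha T_i}$ and
$(LW^1)(\sigma)\ge-\omega H_n$.

From now on, let $\sigma$ be drawn from $P(\cdot\mid\theta=0)$. Since
$P(\theta=0)\ge1/2$, the sum in \eqref{eq:dual} is at least
\begin{equation}\label{eq:gain}
\frac{\gamma\alpha}2\sum_i\Ex e^{-\alpha T_i}-\delta_0\,\omega H_n .
\end{equation}

\noindent\emph{The rates.}
If $\sum_i\Pr(T_i<\infty)\le\eta$, take $\alpha=\omega=0$. Then \eqref{eq:gain}
is zero and at least $n-\eta$ players play $\bot$ in expectation, so
\eqref{eq:dual} holds. Otherwise, by continuity there is $\alpha>0$ with
$\sum_i\Ex e^{-\alpha T_i}=\eta$. Take
$\omega=4\alpha\Lambda\sqrt k\ln(1/q)\ge\alpha$. By the definition of
$\delta_0$, the expression \eqref{eq:gain} is again zero. It remains to bound
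$\Ex V$ in this case.

\vspace{2mm}
\noindent\emph{The cost term.}
Call player $i$ \emph{late} if $T_i>1/\alpha$. The expected number of players who
are not late is at most $e\sum_i\Ex e^{-\alpha T_i}\le3\eta$. Two late players
$i,j$ share a unit resource only if both times are finite, and then they do so
with probability $e^{-\omega|T_i-T_j|}$. Let $h=1/(2\alpha\Lambda\sqrt k)$, and
condition on $\sigma$ and on a finite $T_j>1/\alpha$. The interval of length $h$
centered at $T_j$ begins after $1/(2\alpha)=\Lambda\sqrt k\,h$. By Lemma
\ref{lem:clock}, it contains $T_i$ with probability at most $q$. If it does not,
the two players share with probability at most $e^{-\omega h/2}=q$. So the
expected number of late pairs that share is at most $2q\binom n2\le\eta$.

The number of unit resources in use is at least the number of late players minus
the number of late pairs that share. Hence $\Ex V\ge n-4\eta$.
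\end{proof}

\subsection{Making the Incentives Strict}

Call a structure \emph{reduced} if every signal has positive probability and no
two signals of a player $i$ induce the same belief about $(\theta,\sigma_{-i})$.
Any structure can be reduced by deleting its null signals and then repeatedly
merging two signals of one player that induce the same belief. Each remaining
original signal then has the same belief as its class about the state and the
other players' classes, since this property is preserved by every merge.

The next gadget rewards the players for reporting their signals. Its potential is
built from pointwise mutual information, which is used for the same purpose in
peer prediction \cite{kong}.

\begin{lemma}\label{lem:lock}
Let $P$ be a reduced structure and $\ell>0$. There is a fair cost-sharing game,
called a \emph{lock}, in which the actions of player $i$ are indexed by
$\Sigma_i$, each resource is either unchanged or discounted by $\Gamma$ in state
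$1$, the total price of all resources is at most $\ell$, and playing one's own
signal is a strict equilibrium under $P$.
\end{lemma}

\begin{proof}
Let $P_j$ be the marginal of $\sigma_j$, and define
$\Psi^\theta(\sigma)=-\ln P(\theta,\sigma)+\sum_j\ln P_j(\sigma_j)$, with
$-\ln0$ replaced by a large constant. Suppose that the others report truthfully
and that player $i$ reports $\sigma_i'$ instead of $\sigma_i$. If the belief of
$\sigma_i$ is absolutely continuous with respect to that of $\sigma_i'$, the
conditional expectation of $\Psi$ rises by their Kullback--Leibler divergence,
which is positive. Otherwise it rises once the constant is large enough. So it
suffices to realize $\Psi^0$ and $\Psi^1$ as potentials, up to additive constants
and a common positive factor.

For each $b\in\Sigma$ create an undiscounted resource of price $u(b)$ and a
discounted resource of price $v(b)$. Action $\sigma_i$ contains both if and only
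if $b_i=\sigma_i$. The potentials in the two states are $M(u+v)$ and
$M(u+v/\Gamma)$, where $M(\sigma,b)=H_{|\{j:\sigma_j=b_j\}|}$. Since
$H_m=\int_0^1(1-(1-r)^m)\,dr/r$,
\[
M=\int_0^1\Big(\bigotimes_jJ_j-\bigotimes_j(J_j-rI_j)\Big)\frac{dr}r ,
\]
where $J_j$ and $I_j$ are the all-ones and identity matrices on $\Sigma_j$. Take
a tensor product of eigenvectors of the $J_j$, and let $A$ be the set of factors
with eigenvalue $0$. If $A$ is empty, the corresponding eigenvalue of $M$ is
positive. Otherwise it equals
$-\int_0^1(-r)^{|A|}\prod_{j\notin A}(|\Sigma_j|-r)\,dr/r\neq0$. So $M$ is
invertible. As $\Gamma>1$, there are real vectors $u,v$ that give the potentials
$\Psi^0,\Psi^1$. Adding a large constant to all entries makes $u$ and $v$
positive, and changes the potentials only by constants because $M$ has equal row
sums. Finally, scale all prices down.
\end{proof}

\subsection{One Game for All Schemes}

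Let $\ell=\eta/(10n\Gamma)$. For every structure $P$ on $\{0,1\}\times[k]^n$, fix
a reduction, and for this reduction fix a distribution $\pi_P$ from Lemma
\ref{lem:core} and a lock from Lemma \ref{lem:lock}. Given a finite set
$\mathcal P$ of structures, we build a game from the following parts.

\begin{itemize}
\item \emph{Copies.} For every tuple $\xi=(s^P)_{P\in\mathcal P}$ of patterns,
take a copy of the elementary game with prices multiplied by
$\prod_P\pi_P(s^P)$. Within each copy, every $P$ has its own set of resources
with nonzero labels.
\item \emph{Locks.} Include the lock of every $P\in\mathcal P$. Its undiscounted
resources are new. Its discounted resources are disjoint parts of a common
\emph{pool} of total price $\ell$. The pool is divided into finitely many
resources, finely enough to serve every $P\in\mathcal P$.
\item \emph{Memberships.} Every $P\in\mathcal P$ has one undiscounted membership
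resource of price $4\ell$.
\end{itemize}

Player $i$ has a \emph{$P$-action} for every $P\in\mathcal P$ and every signal
$\sigma_i$ of the reduction of $P$. It plays $s_i^P(\sigma_i)$ in each copy
$\xi$, plays $\sigma_i$ in the lock of $P$, and contains the membership resource
of $P$. Her only other action is $x_i$. It plays $*$ in every copy, and contains
the whole pool and a private resource of price $4\Gamma\ell$.

We take $x$ as the target, so the discounted resources are as required by the
elementary game and the locks. In any profile, the resources in use other than
the unit resources of the copies have total price at most
$n\gamma+10n\Gamma\ell=2\eta$. In particular, $C^0(x)\le1+2\eta$, and no action
ever costs more than $2$.

\vspace{2mm}
\noindent{\bf A Strict Equilibrium under $P$. }
Let $P\in\mathcal P$, and let every signal of positive probability play the
$P$-action of its class. Fix such a signal of player $i$, and condition on it.
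Outside the copies she pays at most $\ell+4\ell/n\le3\ell$. There are three kinds
of deviations.
\begin{enumerate}
\item Another $P$-action is no cheaper in the copies, because $\pi_P$ is
imitation-proof, and it is strictly more expensive in the lock.
\item The action $x_i$ imitates $*$ in the copies, so it is no cheaper there. Its
private resource costs at least $4\ell$.
\item A $P'$-action with $P'\ne P$ pays $4\ell$ for its membership resource. In
each copy it either plays $*$, or takes an undiscounted unit resource that nobody
else uses and so costs at least as much as $\bot$. Which case occurs depends only
on $s^{P'}$, and $s^{P'}$ is independent of $s^P$ under the product weights. Its
cost in the copies is therefore at least a convex combination of the costs of
imitating $*$ and imitating $\bot$. So it is no cheaper there.
\end{enumerate}
Every deviation thus loses at least a positive margin that depends on $P$ but not
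on the other members of $\mathcal P$. By Lemma \ref{lem:core}, the expected total
cost is at least $(1-\delta_0)(n-4\eta)\ge n-5\eta$.

\vspace{2mm}
\noindent{\bf Nearby Structures. }
Let $Q$ be a structure close to $P$. Signals with positive probability under $P$
keep their actions. Holding these fixed, let the remaining signals play a mixed
equilibrium of the finite game among themselves. As $Q\to P$, the belief of each
signal of the first kind converges to its belief under $P$. Since every action
costs at most $2$, its action remains a best response once $Q$ is close enough.
So $P$ has a neighborhood, which does not depend on $\mathcal P$, in which every
structure has an exact equilibrium of cost at least $n-6\eta$.

The set of structures on $\{0,1\}\times[k]^n$ is compact. Choose a finite
$\mathcal P$ whose neighborhoods cover it. This defines our game.

\vspace{2mm}
\noindent{\bf Public Signals. }
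Consider any $\varphi\in\Pri_k$. Since $k\delta^2\le\kappa$, we have
$\delta\le\eta\delta_0$. By Markov's inequality, with probability at least
$1-\eta$ the public signal leaves posterior probability at most $\delta_0$ on
state $1$. Conditional on such a signal, the state and the private signals form a
structure, and we select the equilibrium above. After the other public signals we
select any equilibrium. Therefore
\[
C(\varphi)\ge(1-\eta)(n-6\eta)\ge(1-6\eta)\,n\,(1+2\eta)
\ge(1-\eps)\,n\,C^0(x).
\]
This proves Theorem \ref{thm:below}.\qed

\subsection{Tightness of the \PoS{} Bound at the Threshold}

We now prove Corollary \ref{cor:pos}. Take the game just constructed, for a small
$\eta$ and with $\Gamma=n/\eta$. Here $O(\cdot)$ hides factors that depend only
on $n$. By Fact \ref{fact:n} and Theorem \ref{thm:below}, both $C(\FI)$ and
$C(\Pri_k)$ are $n\pm O(\eta)$. It suffices to show that the scheme of Theorem
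\ref{thm:above}, with parameter $\eta$, costs at most $1+O(\eta)$ in this game.

Every action takes exactly one unit resource in each copy, and
$H_p+H_{p'}\ge H_{p+p'}+1/2$ for $p,p'\ge1$. So a copy in which $m$ unit
resources are used has potential at least $H_n+(m-1)/2$ before scaling. Averaging
over the copies shows that every profile $s$ satisfies
\[
C^0(s)\le1+2\big(\Phi^0(s)-H_n\big)+2\eta .
\]
Let $y$, $z$ and $D$ be as in Section \ref{sec:above}. A player pays at least a
$1/n$ share of each resource she uses, so
$\Ex\Phi^0(z)\le H_nC^0(x)+nD\le H_n+O(\eta)$ by \eqref{eq:top}. Now
\eqref{eq:pot} gives $\Ex\Phi^0(y)\le H_n+O(\eta)$, and hence
$\Ex C^0(y)\le1+O(\eta)$. As in \eqref{eq:total}, the equilibrium costs at most
$\Ex C^0(y)+\delta D/n\le1+O(\eta)$.\qed

\section{Discussions and Future Work}

For fair cost-sharing games with a rare discount, we have located the amount of
private communication at which signaling starts to guarantee an improvement over
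the price of anarchy. For a fixed number of players it is
$2\log_2(1/\delta)\pm O(1)$ bits. A scheme that ignores the game reaches this
threshold, and knowledge of the game does not lower it in the worst case.

Several quantitative questions remain. We do not know the value of $R_k$ when
$k\delta^2$ is a constant, or its exact limit between $\max\{H_n,n/\Gamma\}$ and
$H_n+2n/\Gamma$. Our constant $\kappa$ also decays very quickly in $n$ and
$1/\eps$. A bound on $\Lambda(q)$ that is polynomial in $1/q$ would make this
dependence polynomial.

The hard games are obtained by compactness. We give no bound on their size, and
their actions are not the paths of a network. It is open whether fewer signals
suffice for network games or for games of moderate size. It would also be
interesting to find the threshold for congestion games with increasing costs.
Lemmas \ref{lem:counter} and \ref{lem:clock} make no reference to cost sharing,
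so they are available there as well.

\appendix

\section{Anti-Concentration of Absorption Times}\label{app:clock}

We prove Lemma \ref{lem:clock} using Esseen's form of the Kolmogorov--Rogozin
inequality \cite{esseen}. It states that there is an absolute constant $C_0$ such
that, for independent real random variables $Y_1,\dots,Y_m$ with independent
copies $Y_j'$, and for every interval $I$ of length $h$,
\begin{equation}\label{eq:esseen}
\Pr\Big(\sum_jY_j\in I\Big)\le
C_0\Big(\sum_j\Ex\min\big\{1,(Y_j-Y_j')^2/h^2\big\}\Big)^{-1/2}.
\end{equation}

\noindent{\bf Erasing Loops. }
We use the standard loop-erasure decomposition \cite{lawler}. Let $v_1$ be the
initial state, and let $v_{j+1}$ be the state entered when $v_j$ is left for the
last time. This gives distinct non-absorbing states $v_1,\dots,v_m$, with
$m\le k$, followed by an absorbing state. Let $Y_j$ be the time between the last
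exit from $v_{j-1}$ (or time $0$, if $j=1$) and the last exit from $v_j$. Then
$T=\sum_jY_j$.

The probability of a jump sequence is the product of the weight of the path $v$
and the weights of $m$ loops, where the $j$th loop is based at $v_j$ and avoids
$v_1,\dots,v_{j-1}$. Given the jump sequence, the holding times are independent.
So, conditional on $v$, the $Y_j$ are independent. Moreover, $Y_j$ is distributed
as the last exit time from $v_j$ of the chain started at $v_j$ and stopped on
absorption or on reaching $\{v_1,\dots,v_{j-1}\}$.

Such a last exit time $Y$ has no atoms. On the event $Y>u$, the stopped chain is
at $v_j$ at some time at least $u$, and it starts afresh at the first such time.
Hence $\Pr(Y>u+u')\ge\Pr(Y>u)\Pr(Y>u')$ for all $u,u'\ge0$. This has two
consequences:
\begin{enumerate}
\item[(a)] Every interval of length $h$ contains $Y$ with probability at most
$\Pr(Y\le h)$.
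\item[(b)] If $Y'$ is an independent copy of $Y$, then for $u\ge0$,
\[
\Pr(|Y-Y'|>u)=2\Pr(Y>Y'+u)\ge2\Pr(Y>Y')\Pr(Y>u)=\Pr(Y>u).
\]
\end{enumerate}

\noindent{\bf Concentration Forces Early Absorption. }
We claim that there are $A>0$ and $b\in(0,1)$, depending only on $q$, such that
for every initial distribution and every interval $I$ of length $h$,
\begin{equation}\label{eq:early}
\Pr(T\in I)\ge q\quad\Longrightarrow\quad\Pr(T\le A\sqrt k\,h)\ge b .
\end{equation}
Let $p=q/2$ and $B=(C_0/p)^2$. With probability at least $p$, the path $v$
satisfies $\Pr(T\in I\mid v)\ge p$. Condition on such a path. By
\eqref{eq:esseen} and (b),
\[
\sum_j\Ex\min\{1,Y_j^2/h^2\}\le B .
\]
In particular, $\sum_j\Pr(Y_j>h)\le B$. Conditioning on the other summands and
using (a) gives $\Pr(Y_j\le h)\ge p$ for every $j$. Since
$1-u\ge e^{-u/(1-u)}$ for $0\le u<1$, the event that all $Y_j$ are at most $h$
has probability at least $e^{-B/p}$. Conditional on this event, $\sum_jY_j^2$ has
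expectation at most $Bh^2/p$, so it is at most $2Bh^2/p$ with probability at
least $1/2$. In that case $T\le\sqrt{2Bk/p}\;h$ by the Cauchy--Schwarz
inequality. This proves \eqref{eq:early} with $A=\sqrt{2B/p}$ and
$b=pe^{-B/p}/2$.

\vspace{2mm}
\noindent{\bf Restarting the Chain. }
Suppose that $\Pr(t\le T\le t+h)>q$, and let $0\le u\le t$. Conditional on $T>u$,
the variable $T-u$ is the absorption time of the same chain from another initial
distribution. It lies in an interval of length $h$ with probability at least $q$.
By \eqref{eq:early},
\[
\Pr(T>u+A\sqrt k\,h)\le(1-b)\Pr(T>u).
\]
Iterating gives $q<\Pr(T>t)\le(1-b)^{\lfloor t/(A\sqrt k\,h)\rfloor}$. This fails
once $t/(\sqrt k\,h)$ is at least a constant $\Lambda(q)\ge1$ that depends only
on $q$, which proves Lemma \ref{lem:clock}.\qed

\end{document}
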